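\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\En}{\mathcal{H}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\Id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Wave equation with hyperbolic boundary condition in dimension $d\geq3$: a $C^{1,1/2}$ threshold for local perturbations of a strictly convex obstacle}
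\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider waves between a damped convex wall and an obstacle whose surface carries a coupled wave equation with the same speed. The obstacle is a small perturbation, supported in a small cap, of a smooth convex body with positive curvature. In dimension $d\geq 3$, we find the H\"older exponent at which polynomial stability is lost. If the perturbation is small in $C^{1,a}$ with $a>1/2$, strong solutions decay at least like $t^{-3/2}$. For every $a<1/2$, we construct perturbations, arbitrarily small in $C^{1,a}$ and smooth except at one point, for which any prescribed rate $o((\log t)^{-1/(1-2a)})$ fails. These obstacles are strictly star-shaped. For perturbations that are only small in $C^1$, the rate $1/\log t$ always holds and, when $d\geq3$, is the best one valid for the whole class. The case $a=1/2$ is left open.
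\end{abstract}

{\small\noindent\textbf{Keywords.} Dynamic boundary conditions, boundary stabilization, non-uniform stability, quasimodes, surface waves, H\"older domains.}

\section{Introduction and main results}

\subsection{Background}

Let $\Omega\subset\R^d$ be the region between an obstacle with boundary $\Gamma_0$ and an outer wall $\Gamma_1$, and let $\nu$ be the outward unit normal of $\Omega$. Given $\alpha>0$, Vanspranghe \cite{Van22} studied the system
\begin{subequations}\label{eq:sys}
\begin{align}
&\partial_{tt}u-\Delta u=0 &&\mbox{in }\Omega\times(0,+\infty),\\
&\partial_{tt}u-\Delta_\Gamma u=-\partial_\nu u &&\mbox{on }\Gamma_0\times(0,+\infty),\\
&\partial_\nu u+u=-\alpha\partial_tu &&\mbox{on }\Gamma_1\times(0,+\infty).
\end{align}
\end{subequations}
For smooth boundaries, he proved semi-uniform stability. He also obtained the rate $t^{-1/2}$ for the energy norm of strong solutions, provided that some vector field $h$ with uniformly positive Jacobian matrix satisfies $h\cdot\nu>0$ on $\Gamma_1$, $h\cdot\nu\leq0$ on $\Gamma_0$, and
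\begin{equation}\label{eq:normal}
h=(h\cdot\nu)\nu\quad\mbox{on }\Gamma_0.
\end{equation}
As he observes, the multiplier method does not normally require \eqref{eq:normal}. Without it, the hypotheses would hold for every star-shaped obstacle inside a convex wall. We show that \eqref{eq:normal} may be violated slightly if the surface is regular enough, and that otherwise an arbitrarily small violation can destroy every polynomial rate.

The related results that we know of concern regular boundaries. With damping placed on the dynamic boundary, Buffe \cite{Buf17} proved logarithmic decay, and Parada and Vanspranghe \cite{PV25} proved under geometric control a polynomial rate that is sharp in the disk. In an annulus, Baudouin, Dard\'e, Ervedoza and Mercado \cite{BDEM22} showed that observability from the outer circle holds when surface waves are faster than bulk waves and fails when they are slower. Their positive result is extended to strongly convex obstacles in \cite{CEMZ24}. The survey \cite[Section 5]{CMM25} lists equal speeds and the geometrical assumptions among the open questions. Closest in spirit to our examples are those of Castro and Zuazua \cite{CZ02}, where H\"older coefficients oscillating on a sequence of shrinking patches trap waves. We borrow this arrangement of patches, but two new difficulties arise.
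\begin{enumerate}
\item System \eqref{eq:sys} has no coefficient to choose. We can act only through the shape of $\Gamma_0$, and a corrugation of slope $\sqrt\eps$ changes the induced metric only by $O(\eps)$.
\item A wave confined to a small part of the surface can still radiate into $\Omega$, and a star-shaped obstacle does nothing to retain this radiation.
\end{enumerate}
We use a two-dimensional corrugation of slope $\sqrt\eps$ and wavenumber of order $k$. It slows the surface waves, which makes the bulk field evanescent, and it opens a spectral gap of width comparable to $k\eps$. A slow modulation then confines a mode at the edge of the gap. The same principle guides the design of cavities in photonic crystal slabs \cite{AASN03}. The leakage turns out to be $O(e^{-ck\eps})$. A $C^{1,a}$ bound allows $\eps\approx k^{-2a}$, and this is how the exponent $1/2$ appears.

\medskip
\noindent\textbf{Notation.} We put $n\triangleq d-1$ and $\Gamma\triangleq\Gamma_0\cup\Gamma_1$. The ball of $\R^n$ with center $0$ and radius $\rho$ is $B_\rho$, the canonical basis is $(e_j)$, and $C^{1,0}$ means $C^1$. The letters $K$ and $c$ denote positive constants whose value may change from line to line.

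\subsection{Main statements}

Let $\Gamma_1$ be the smooth boundary of a bounded open convex set. Inside it, let $\Sigma$ be the smooth boundary of an open convex set $O$, with $\Sigma\cap\Gamma_1=\emptyset$ and with all principal curvatures of $\Sigma$ positive. Concentric spheres are an example. Take any point of $\Sigma$ as the origin of coordinates $(x,y)\in\R^n\times\R$ in which $O\subset\{y<0\}$. Near that point, $\Sigma$ is the graph of a smooth function $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. We fix a small radius $r>0$, depending only on these data, such that $\psi$ is defined on $B_{5r}$.

A \emph{profile} is a real function $q\in C^1(\R^n)$ supported in $\overline{B_r}$, always assumed small in $C^1$. We let $\Gamma_0$ be the hypersurface obtained from $\Sigma$ by replacing the graph of $\psi$ with that of $\psi+q$. If $X_0\in O$ and $q$ is small enough, the field $h(X)=X-X_0$ satisfies $h\cdot\nu<0$ on $\Gamma_0$ and $h\cdot\nu>0$ on $\Gamma_1$. If $O$ is a ball centered at $X_0$, then \eqref{eq:normal} holds exactly outside the cap, and up to an angle $O(\|q\|_{C^1})$ inside it.

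System \eqref{eq:sys} defines a contraction semigroup $\{\Sg_t\}$, with generator $-\A$, on the energy space $\En$ (see Subsection \ref{sec:prel}). The decay of strong solutions is measured by
\[
N_q(t)\triangleq\|\Sg_t(\A+\Id)^{-1}\|_{\Lin(\En)}.
\]
Our first result is the lower bound.

\begin{theorem}\label{th:slow}
Let $d\geq3$, $0\leq a<1/2$ and $\delta>0$, and let $\varrho$ be a positive function with $\varrho(t)\to0$ as $t\to+\infty$. There is a profile $q$, smooth on $\R^n\setminus\{0\}$, such that $\|q\|_{C^{1,a}}\leq\delta$ and
\begin{equation}\label{eq:slow}
\limsup_{t\to+\infty}\frac{(\log t)^{1/(1-2a)}}{\varrho(t)}\,N_q(t)=+\infty.
\end{equation}
\end{theorem}

Section \ref{sec:slow} contains the proof. By the uniform boundedness principle, \eqref{eq:slow} remains true with $N_q(t)$ replaced by the norm of one suitably chosen strong solution. Our second result shows that the restriction on $d$ is necessary and that the exponent $1/2$ cannot be increased.

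\begin{theorem}\label{th:fast}
Let $d\geq2$. There are positive numbers $\delta_0$ and $\delta_a$, $1/2<a\leq1$, such that the following holds for every profile $q$ as $t\to+\infty$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:log} If $\|q\|_{C^1}\leq\delta_0$, then $N_q(t)=O(1/\log t)$.
\item\label{it:pol} If $\|q\|_{C^{1,a}}\leq\delta_a$ for some $a\in(1/2,1]$, or if $d=2$ and $\|q\|_{C^1}\leq\delta_0$, then $N_q(t)=O(t^{-3/2})$.
\end{enumerate}
\end{theorem}

This is established in Section \ref{sec:fast}. For $d\geq3$, Theorem \ref{th:slow} with $a=0$ shows that the rate in \ref{it:log} cannot be replaced by any function that is $o(1/\log t)$. Item \ref{it:pol} covers nonconvex obstacles when $a<1$, and for the present geometries it improves the rate $t^{-1/2}$ of \cite{Van22}.

The obstacles of Theorem \ref{th:slow} have one non-smooth point, whereas \cite{Van22} assumes a smooth boundary. We do not decide whether every $C^\infty$ star-shaped obstacle yields polynomial decay. Nor do we treat $a=1/2$, or claim that the exponent $3/2$, or the exponent $1/(1-2a)$ for $a>0$, is optimal.

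\subsection{Preliminaries and operator model}\label{sec:prel}

Since $\Gamma_0$ is only $C^1$, we use the variational form of the model of \cite{Van22}. Let
\[
H\triangleq L^2(\Omega)\times L^2(\Gamma_0),\quad V\triangleq\{u\in H^1(\Omega):u_{|\Gamma_0}\in H^1(\Gamma_0)\},\quad \En\triangleq V\times H,
\]
with
\[
(u,w)_V\triangleq\int_\Omega\nabla u\cdot\nabla\overline w+\int_{\Gamma_0}\nabla_\Gamma u\cdot\nabla_\Gamma\overline w+\int_{\Gamma_1}u\overline w .
\]
The corresponding norm is equivalent to that of $H^1(\Omega)\times H^1(\Gamma_0)$. The equivalence is uniform in $q$, because our domains are uniformly bi-Lipschitz images of one another. The embeddings $V\subset H\subset V'$, where $V'$ is the antidual, are dense and compact. Define $A,B\in\Lin(V,V')$ by $\langle Au,w\rangle=(u,w)_V$ and $\langle Bu,w\rangle=\alpha\int_{\Gamma_1}u\overline w$, and set
\[
\D(\A)\triangleq\{[u,v]\in V\times V:Au+Bv\in H\},\qquad\A[u,v]\triangleq[-v,Au+Bv].
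\]
The operator $\A$ is monotone, and it is maximal by the Lax--Milgram theorem. Hence $-\A$ generates a contraction semigroup $\{\Sg_t\}$.

For real $\omega$, the operator $P(\omega)\triangleq A+\ii\omega B-\omega^2$ is a compact perturbation of the isomorphism $A$. If $P(\omega)u=0$ and $\omega\ne0$, then $u=\partial_\nu u=0$ on $\Gamma_1$, so $u=0$ by unique continuation. Thus $P(\omega)$ is invertible for all real $\omega$, and $\A$ has no spectrum on $\ii\R$.

\begin{lemma}\label{lem:abs}
Let $\omega,t,\Lambda\geq1$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:res} If $\|P(\omega)^{-1}\|_{\Lin(H)}\leq\Lambda/\omega$, then $\|(\A\pm\ii\omega)^{-1}\|_{\Lin(\En)}\leq K\Lambda$.
\item\label{it:qm} If some nonzero $u\in V$ vanishes on $\Gamma_1$ and satisfies $\|(A-\omega^2)u\|_{V'}\leq\|u\|_H/(2t)$, then $N_q(t)\geq1/(6\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity $\|v\|_V^2=\omega^2\|v\|_H^2+\re\langle P(\omega)v,v\rangle$ bounds $P(\omega)^{-1}$ by $2\Lambda$ in $\Lin(H,V)$. The adjoint of $P(\omega)$ is its complex conjugate, so the same bound holds in $\Lin(V',H)$. The identity then gives the bound $K\Lambda\omega$ in $\Lin(V',V)$. It remains to note that $(\A+\ii\omega)[u,v]=[f,g]$ is solved by $v=P(\omega)^{-1}(\ii\omega g-Af)$ and $u=(v+f)/(\ii\omega)$. The other sign follows by conjugation.

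(b) Let $w=A^{-1}(A-\omega^2)u$ and $X=[u-w,\ii\omega u]$. Then $X\in\D(\A)$, and $(\A+\ii\omega)X=[-\ii\omega w,0]$ has norm at most $\|X\|_\En/(2t)$. Duhamel's formula gives $\|\Sg_tX\|_\En\geq\|X\|_\En/2$, while $\|(\A+\Id)X\|_\En\leq3\omega\|X\|_\En$.
\end{proof}

\section{Trapped surface waves and slow decay}\label{sec:slow}

In this section $n\geq2$. Let $(\eps_k)$ be a positive sequence, indexed by large integers, such that
\begin{equation}\label{eq:eps}
\eps_k\to0,\qquad k\eps_k/\log k\to+\infty.
\end{equation}
The corrugation is
\begin{equation}\label{eq:f}
f_k(x)\triangleq\frac{\sqrt{\eps_k}}{2k}F(x,2kx_1,2kx_2),
\end{equation}
where
\begin{gather*}
F(x,\tau_1,\tau_2)\triangleq\vartheta(x)\sin\tau_1+\sqrt2\,(1+\cos\tau_1)\sin\tau_2,\\
\vartheta(x)\triangleq2-\frac1{8n}\sum_{j=1}^n(1-\cos x_j).
\end{gather*}
Let $U_k\triangleq\{|x|<3,\ f_k(x)<y<1\}$ and $G_k\triangleq\{|x|<3,\ y=f_k(x)\}$. Given $L>0$, consider the form
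\begin{equation}\label{eq:Q}
Q_\lambda(u,w)\triangleq\int_{G_k}(\nabla_\Gamma u\cdot\nabla_\Gamma\overline w-\lambda^2u\overline w)+L\int_{U_k}(\nabla u\cdot\nabla\overline w-\lambda^2u\overline w)
\end{equation}
on the space $V_k$ of functions in $H^1(U_k)$ with trace in $H^1(G_k)$, normed by the sum of these two norms. Theorem \ref{th:slow} rests on the following quasimodes.

\begin{proposition}\label{prop:qm}
Fix $L>0$ and a sequence satisfying \eqref{eq:eps}. There is $c>0$ such that, for all large $k$, one can find $\lambda\in[k/2,k]$ and a nonzero $u\in V_k$ supported in $\{|x|\leq2,\ y\leq1/2\}$ with
\[
|Q_\lambda(u,w)|\leq e^{-ck\eps_k}\|u\|_{L^2(G_k)}\|w\|_{V_k}\quad\mbox{for all }w\in V_k.
\]
\end{proposition}

We first derive the theorem from it.

\begin{proof}[Proof of Theorem \ref{th:slow}]
Put $\beta=1/(1-2a)$ and $\overline\varrho(k)=\sup_{t\geq k}\varrho(t)$, and let
\[
\varsigma_k=\max\{1/\log k,\ \overline\varrho(k)^{1/(2\beta)}\},\qquad\eps_k=\varsigma_kk^{-2a}.
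\]
Then $\varsigma_k\to0$ and \eqref{eq:eps} holds. Take a real $\chi\in C_c^\infty(B_4)$ equal to $1$ on $B_3$, and let $L_j=3^{-j}L_0$ with $L_0$ small. For integers $k_j\to+\infty$ to be chosen, define
\[
q=\sum_{j\geq0}q_j,\qquad q_j(x)=\chi(\tilde x)\big(L_jf_{k_j}(\tilde x)-\psi(x)\big),\qquad\tilde x=x/L_j-10e_1 .
\]
The $q_j$ are smooth and supported in the disjoint shells $\{6L_j<|x|<14L_j\}$. The term containing $\psi$ is $O(L_j)$ in $C^1$ and $O(1)$ in $C^2$. The other term is $O(\sqrt{\eps_{k_j}})$ in $C^1$ and $O(\sqrt{\eps_{k_j}}\,k_j/L_j)$ in $C^2$. If $\varsigma_{k_j}\leq L_j^2$, interpolation gives $\|q_j\|_{C^{1,a}}\leq KL_j^{1-a}$. Hence, for small $L_0$, $q$ is a profile with the required norm and smoothness.

The domain $\Omega$ contains a copy of $U_{k_j}$ dilated by the factor $L_j$, whose bottom lies in $\Gamma_0$. Under this dilation, the form of $A-(\lambda/L_j)^2$ becomes $L_j^{n-2}Q_\lambda$ with $L=L_j$. Proposition \ref{prop:qm} therefore gives $\omega_j\in[1,k_j/L_j]$ and a nonzero $u_j\in V$, vanishing on $\Gamma_1$, with
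\[
\|(A-\omega_j^2)u_j\|_{V'}\leq K_j\exp(-c_jk_j\eps_{k_j})\|u_j\|_H .
\]
The constants $c_j$ and $K_j$ do not depend on any of the integers $k_i$. Let $t_j=\exp(c_jk_j\eps_{k_j}/2)$, and take $k_j$ so large that $t_j\geq\max\{k_j,2K_j\}$. Lemma \ref{lem:abs}\ref{it:qm} gives $N_q(t_j)\geq L_j/(6k_j)$. Since $(k\eps_k)^\beta=k\varsigma_k^\beta$,
\[
\frac{(\log t_j)^\beta}{\varrho(t_j)}N_q(t_j)\geq\frac{L_j}6\Big(\frac{c_j}2\Big)^\beta\,\overline\varrho(k_j)^{-1/2}.
\]
The right-hand side exceeds $j$ if $k_j$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:qm}]
Write $\eps=\eps_k$, $f=f_k$ and $m=k\eps$. Constants are independent of $k$, and $o(1)$ refers to $k\to+\infty$. We let $x$ range over the torus $\T^n=(\R/2\pi\Z)^n$, which contains $B_3$, and extend the integrals in \eqref{eq:Q} accordingly. We shall find an exact eigenfunction within a space of non-radiating frequencies, and then show that it is exponentially localized in frequency and in position.

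\medskip
\textbf{Step 1: Flattening the boundary.} The substitution $y=z+(1-kz)_+f(x)$ is bi-Lipschitz because $k|f|\leq K\sqrt\eps$. We regard $Q_\lambda$ as a form on the space $\mathcal V$ of all $u\in H^1(\T^n\times(0,1))$ that vanish at $z=1$ and whose trace $u^0$ at $z=0$ lies in $H^1(\T^n)$. Put
\[
\nabla_ku=(\nabla u,ku),\qquad\|u\|_k^2=\|\nabla_ku^0\|^2+\|\nabla_ku\|^2 ,
\]
where unmarked norms are $L^2$ norms. Let $Q^\flat_\lambda$ be the form corresponding to $f=0$. With $J=(1+|\nabla f|^2)^{1/2}$, the surface part of $Q_\lambda-Q_\lambda^\flat$ is
\begin{equation}\label{eq:surf}
\int_{\T^n}(J-1)(\nabla u^0\cdot\nabla\overline{w^0}-\lambda^2u^0\overline{w^0})-J^{-1}(\nabla f\cdot\nabla u^0)(\nabla f\cdot\nabla\overline{w^0}).
\end{equation}
The bulk integrand is modified only for $z<1/k$. There, with $J_1=1-kf$ and $w=u$, it equals
\[
J_1\big|\nabla_xu-J_1^{-1}(1-kz)\,\partial_zu\,\nabla f\big|^2+J_1^{-1}|\partial_zu|^2-\lambda^2J_1|u|^2.
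\]
The norm
\[
\|\phi\|_{\mathcal W}\triangleq\sum_{\xi\in\Z^n}|\hat\phi(\xi)|\,e^{\dist(\xi,2k\Z^n)}
\]
is submultiplicative, and $\|kf\|_{\mathcal W}+\|\nabla f\|_{\mathcal W}\leq K\sqrt\eps$. Expanding the coefficients in power series, we obtain for $0\leq\lambda\leq k$
\begin{equation}\label{eq:pert}
Q_\lambda(u,w)=Q^\flat_\lambda(u,w)+\int_{\T^n}M_0\nabla_ku^0\cdot\overline{\nabla_kw^0}+\int_{z<1/k}M_1\nabla_ku\cdot\overline{\nabla_kw},
\end{equation}
where the matrices $M_0$ and $M_1$ satisfy
\begin{equation}\label{eq:wiener}
\|M_0\|_{\mathcal W}\leq K\eps,\qquad\sup_z\|M_1(\cdot,z)\|_{\mathcal W}\leq K\sqrt\eps .
\end{equation}

\medskip
\textbf{Step 2: Non-radiating frequencies.} For $\eta=(\eta_1,\eta')\in\R^n$, define
\[
[\eta]^2\triangleq\frac{\eta_1^2}{m^2}+\frac{|\eta'|^2}{km},\qquad\mbox{so that}\quad m[\eta]\leq|\eta|\leq\sqrt\eps\,k\,[\eta].
\]
Let $\Xi$ be the set of all $\xi=ke_1+2kj+\eta$ with $j,\eta\in\Z^n$ and $[\eta]\leq1/2$. Each $\xi\in\Xi$ determines its $\eta$. Let $\X\subset\mathcal V$ consist of the functions whose Fourier series in $x$ is supported in $\Xi$, and set $\lambda_0^2=k^2-\frac32km$.

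We call the frequencies $\xi=\pm ke_1+\eta$ \emph{resonant}. They satisfy
\begin{equation}\label{eq:symbol}
\frac{|\xi|^2-\lambda_0^2}{km}=\frac32\pm\frac{2\eta_1}m+\frac{|\eta|^2}{km}\in\Big[\frac12,3\Big].
\end{equation}
All other $\xi\in\Xi$ satisfy $|\xi|\geq2k$. Thus $\|u\|_*^2\triangleq Q^\flat_{\lambda_0}(u,u)$ defines a norm on $\X$. For $u\in\X$, write
\[
u^0=(km)^{-1/2}\big(u_+e^{\ii kx_1}+u_-e^{-\ii kx_1}\big)+u^\perp,\qquad\bu=(u_+,u_-).
\]
Here $u^\perp$ is the nonresonant part, and $u_\pm$ belong to the space $\mathcal T\subset L^2(\T^n)$ of trigonometric polynomials with spectrum in $\{[\eta]\leq1/2\}$. Let $R$ be the nonnegative form on $\X$ made of the bulk part of $Q^\flat_{\lambda_0}$ and of its nonresonant surface part. Then
\begin{equation}\label{eq:split}
\tfrac12\|\bu\|^2+R(u,u)\leq\|u\|_*^2\leq3\|\bu\|^2+R(u,u).
\end{equation}
Moreover,
\begin{equation}\label{eq:norms}
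\eps\|u\|_k^2+\|\nabla_ku^\perp\|^2+\|\nabla_ku\|^2_{L^2(z<1/k)}\leq K\|u\|_*^2 .
\end{equation}
The first two terms are controlled by the above lower bounds on $|\xi|^2-\lambda_0^2$. For the third, use $|\xi|^2+k^2\leq(|\xi|^2-\lambda_0^2)+2k^2$ and
\[
k^2\|u\|^2_{L^2(z<1/k)}\leq2k\|u^0\|^2+\|\partial_zu\|^2\leq K\|u\|_*^2 .
\]

\medskip
\textbf{Step 3: Reduction to a $2\times2$ system.} Put $W=2-\vartheta^2/2$. Then $0\leq W\leq1/2$, and $W$ vanishes only at $0\in\T^n$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. Define the self-adjoint operators
\[
p=-\frac{2\ii}m\partial_{x_1},\qquad T=-\frac{\Delta}{km},\qquad Z=T+\Pi W,\qquad\mathsf D=\begin{pmatrix}p&-1\\-1&-p\end{pmatrix}
\]
on $\mathcal T^2$, the first three acting componentwise. We have $0\leq Z\leq3/4$. We claim that, if $\lambda^2=\lambda_0^2+o(km)$, then uniformly for $u,w\in\X$,
\begin{equation}\label{eq:reduced}
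Q_\lambda(u,w)=\big((\mathsf D-1+Z)\bu,\bw\big)+R(u,w)+o(1)\|u\|_*\|w\|_* .
\end{equation}

By \eqref{eq:wiener} and \eqref{eq:norms}, the remainder absorbs $Q^\flat_\lambda-Q^\flat_{\lambda_0}$, the $M_1$ term of \eqref{eq:pert}, and every part of the $M_0$ term that involves $u^\perp$ or $w^\perp$. In what is left of \eqref{eq:surf}, we make the following replacements:
\begin{itemize}
\item the gradient of $u_\pm e^{\pm\ii kx_1}$ by $\pm\ii ke_1u_\pm e^{\pm\ii kx_1}$, and likewise for $w$;
\item $\lambda$ by $k$, $J-1$ by $|\nabla f|^2/2$, and $J^{-1}$ by $1$;
\item $\nabla f$ by $\sqrt\eps(F_1e_1+F_2e_2)$, where $F_i=\partial_{\tau_i}F$ is evaluated at $\tau=(2kx_1,2kx_2)$.
\end{itemize}
The total error is $O(\sqrt\eps+1/k)\|\bu\|\|\bw\|$, and the result is
\[
-\int_{\T^n}F_1^2\,(u_+\overline{w_+}+u_-\overline{w_-})-\int_{\T^n}F_2^2\,(e^{\ii\tau_1}u_+\overline{w_-}+e^{-\ii\tau_1}u_-\overline{w_+}).
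\]
The factors that do not depend on $\tau$ have total frequency at most $\sqrt\eps k+2<2k$. Hence only the means in $\tau$ contribute, and these are
\[
\langle F_1^2\rangle=\frac{\vartheta^2+1}2=\frac52-W,\qquad\langle F_2^2e^{\pm\ii\tau_1}\rangle=1 .
\]
Adding the flat contribution \eqref{eq:symbol} proves \eqref{eq:reduced}.

\medskip
\textbf{Step 4: A concentration inequality.} For $\bw\in\mathcal T^2$, let
\[
E\bw=(km)^{-1/2}(w_+e^{\ii kx_1}+w_-e^{-\ii kx_1})(1-kz)_+\in\X .
\]
Direct integration gives $R(E\bw,E\bw)\leq Km^{-1}\|\bw\|^2$. Given $v\in\X$, choose $\bw=(\mathsf D+1-Z)\bv$ and $w=v+E(\bw-\bv)$. The resonant part of $w$ is $\bw$, and
\[
\|w\|_*\leq K\|v\|_*,\qquad R(v,w)=R(v,v)+o(1)\|v\|_*^2 .
\]
Since $\mathsf D^2=1+p^2$ and $1-(1-Z)^2\geq Z$,
\[
\re\big((\mathsf D-1+Z)\bv,\bw\big)=\|\mathsf D\bv\|^2-\|(1-Z)\bv\|^2\geq\|p\bv\|^2+(Z\bv,\bv).
\]
Denote by $\|Q_\lambda v\|_{\X'}$ the norm of $Q_\lambda(v,\cdot)$ on $(\X,\|\cdot\|_*)$. For $\lambda$ as in Step 3, \eqref{eq:reduced} now yields
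\begin{multline}\label{eq:key}
R(v,v)+\big((p^2+T)\bv,\bv\big)+\int_{\T^n}W|\bv|^2\\
\leq K\|Q_\lambda v\|_{\X'}\|v\|_*+o(1)\|v\|_*^2 .
\end{multline}
Note that the symbol of $p^2+T$ is at least $[\eta]^2$.

\medskip
\textbf{Step 5: An eigenfunction in $\X$.} Let $\phi$ be the $L^2$-normalization of $\prod_j(1+\cos x_j)^{\lfloor\sqrt m\rfloor}$. Its spectrum lies in $\{|\eta|\leq\sqrt{nm}\}$, and its mass concentrates at $0$. Thus $\phi\in\mathcal T$, and $p\phi$, $T\phi$ and $W\phi$ tend to $0$ in $L^2$. For $\bv=(\phi,-\phi)$ we have $(\mathsf D-1)\bv=(p\phi,p\phi)$. By \eqref{eq:reduced}, $v=E\bv$ satisfies
\begin{equation}\label{eq:trial}
\|Q_{\lambda_0}v\|_{\X'}=o(1)\|v\|_* .
\end{equation}

Write $Q_\lambda=Q_0-\lambda^2\mathsf M$. For each $k$, the form $Q_0$ is coercive on $\X$, and $\mathsf M$ is positive definite and compact. Hence $\X$ has an $\mathsf M$-orthonormal basis of eigenfunctions $\phi_j$, with $Q_{\lambda_j}(\phi_j,\cdot)=0$ on $\X$. Suppose that $\min_j|\lambda_j^2-\lambda_0^2|\geq ckm$ along a subsequence of values of $k$. By \eqref{eq:split} and \eqref{eq:reduced}, every $w=\sum w_j\phi_j$ then satisfies
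\[
\|w\|_*^2\leq2Q_{\lambda_0}(w,w)+Kkm\,\mathsf M(w,w)\leq K\sum_j|\lambda_j^2-\lambda_0^2||w_j|^2 .
\]
Apply this to $v=\sum v_j\phi_j$ and to $w=\sum\operatorname{sgn}(\lambda_j^2-\lambda_0^2)v_j\phi_j$. We get $\|v\|_*\|w\|_*\leq KQ_{\lambda_0}(v,w)$, in contradiction with \eqref{eq:trial}. Consequently, there are $\lambda\in[k/2,k]$ and $u\in\X$ such that
\begin{equation}\label{eq:eig}
\lambda^2=\lambda_0^2+o(km),\qquad\|u\|_*=1,\qquad Q_\lambda(u,\cdot)=0\mbox{ on }\X .
\end{equation}
By \eqref{eq:key}, $R(u,u)=o(1)$. Then \eqref{eq:split} gives $\|\bu\|\geq1/2$, so that
\begin{equation}\label{eq:mass}
\|u^0\|\geq1/(2k).
\end{equation}

\medskip
\textbf{Step 6: Localization in frequency.} This step and the next use conjugation by exponential weights, in the manner of Combes and Thomas \cite{CT73}. For $0<\gamma\leq1$, let $\Theta$ be the Fourier multiplier on $\X$ with symbol $\exp(\gamma m([\eta]-1/8)_+)$. If $\xi,\xi'\in\Xi$, the distance between their $\eta$-components equals $\dist(\xi'-\xi,2k\Z^n)$. Hence
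\[
|\Theta(\xi')/\Theta(\xi)-1|\leq\gamma\,e^{\dist(\xi'-\xi,2k\Z^n)} .
\]
Let $v=\Theta u$. The flat form is unchanged by conjugation with $\Theta$. Young's convolution inequality, together with \eqref{eq:pert}, \eqref{eq:wiener}, \eqref{eq:norms} and \eqref{eq:eig}, gives for $w\in\X$
\[
|Q_\lambda(v,w)|=|Q_\lambda(v,w)-Q_\lambda(\Theta^{-1}v,\Theta w)|\leq K\gamma\|v\|_*\|w\|_* .
\]
Let $v'$ be the part of $v$ with $[\eta]>1/8$. Then \eqref{eq:key} shows that $\|v'\|_*^2\leq(K\gamma+o(1))\|v\|_*^2$, while $\|v\|_*^2\leq1+\|v'\|_*^2$. Fixing $\gamma$ small, we obtain $\|v\|_*\leq2$. Therefore the part $\tilde u$ of $u$ with $[\eta]\leq1/4$ satisfies
\begin{equation}\label{eq:tail}
\|u-\tilde u\|_*\leq2e^{-\gamma m/8}.
\end{equation}
We deduce that
\begin{equation}\label{eq:full}
|Q_\lambda(\tilde u,w)|\leq Ke^{-\gamma m/8}\|w\|_k\quad\mbox{for all }w\in\mathcal V .
\end{equation}
For $w\in\X$, this follows from \eqref{eq:reduced}, \eqref{eq:eig} and \eqref{eq:tail}. If the spectrum of $w$ avoids $\Xi$, then $Q_\lambda^\flat(\tilde u,w)=0$. In that case any difference of a frequency of $w$ and one of $\tilde u$ lies at distance at least $m/4$ from $2k\Z^n$, so \eqref{eq:wiener} and \eqref{eq:norms} give the bound $Ke^{-m/4}\|w\|_k$. A general $w$ is an orthogonal sum of functions of these two kinds.

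\medskip
\textbf{Step 7: Localization in position.} Let $0<\gamma'\leq\gamma/32$, and set
\[
N=\lfloor\gamma'm\rfloor,\qquad\Phi=(1+W)^Ne^{Nz},\qquad v=\Phi\tilde u .
\]
The spectrum of $(1+W)^N$ lies in $\{|\eta|\leq2N\}$, where $[\eta]\leq1/4$. Thus $v\in\X$ and $\bv=(1+W)^N\tilde{\bu}$. We also have $1\leq\Phi\leq e^{2N}$ and $|\nabla\log\Phi|\leq KN$. For $w\in\X$, the Leibniz rule and \eqref{eq:norms} give
\[
|Q_\lambda(v,w)-Q_\lambda(\Phi^{-1}v,\Phi w)|\leq K\frac Nk\|v\|_k\|w\|_k\leq K\gamma'\|v\|_*\|w\|_* .
\]
By \eqref{eq:full} and \eqref{eq:eps},
\[
|Q_\lambda(\tilde u,\Phi w)|\leq K\eps^{-1/2}e^{2N-\gamma m/8}\|w\|_*=o(1)\|w\|_* .
\]
Inserting these two bounds into \eqref{eq:key}, we find
\begin{equation}\label{eq:agmon}
R(v,v)+\int_{\T^n}W|\bv|^2\leq(K\gamma'+o(1))\|v\|_*^2+o(1).
\end{equation}
Choose $c_0>0$, depending only on $n$, such that $(1+W)e^z\geq1+2c_0$ outside the set $\mathcal Q=\{|x|<1,\ z<1/4\}$. Separating the regions $W\leq c_0$ and $W>c_0$ in \eqref{eq:split}, we have
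\[
\|v\|_*^2\leq R(v,v)+\frac3{c_0}\int_{\T^n}W|\bv|^2+K(1+c_0)^{2N}.
\]
For a small fixed $\gamma'$, \eqref{eq:agmon} therefore yields $\|v\|_*\leq K(1+c_0)^N$.

\medskip
\textbf{Step 8: Truncation.} Let $\chi$ be a smooth function equal to $1$ on $\mathcal Q$ and supported in $\{|x|\leq2,\ z\leq1/2\}$. Since $\tilde u=\Phi^{-1}v$,
\[
\|(1-\chi)\tilde u\|_k\leq K\eps^{-1/2}\Big(\frac{1+c_0}{1+2c_0}\Big)^N\leq e^{-cm}.
\]
With \eqref{eq:full}, this gives $|Q_\lambda(\chi\tilde u,w)|\leq Ke^{-cm}\|w\|_k$ on $\mathcal V$. By \eqref{eq:mass} and \eqref{eq:tail}, the trace of $\chi\tilde u$ has norm at least $1/(4k)$. A test function in $V_k$ becomes an element of $\mathcal V$ after multiplication by a fixed cutoff equal to $1$ near the support of $\chi$. Finally, powers of $k$ are absorbed by decreasing $c$, thanks to \eqref{eq:eps}. Thus $\chi\tilde u$, written in the variables $(x,y)$, has the stated properties.
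\end{proof}

\section{Resolvent estimates and upper bounds}\label{sec:fast}

We now allow any $d\geq2$. In the frequency domain, Theorem \ref{th:fast} takes the following form.

\begin{proposition}\label{prop:res}
For suitable $\delta_0$ and $\delta_a$ and all large $\omega$, the quantity $\omega\|P(\omega)^{-1}\|_{\Lin(H)}$ is at most $e^{K\omega}$ in case \ref{it:log} of Theorem \ref{th:fast}, and at most $K\omega^{2/3}$ in case \ref{it:pol}.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:fast}]
By Lemma \ref{lem:abs}\ref{it:res}, the same bounds hold for $(\A\pm\ii\omega)^{-1}$, up to a constant. Consider a bounded semigroup on a Hilbert space whose generator $-\A$ has no imaginary spectrum. A resolvent bound $O(e^{K|\omega|})$ on $\ii\R$ implies $\|\Sg_t(\A+\Id)^{-1}\|=O(1/\log t)$ \cite{BD08}. A bound $O(|\omega|^\beta)$ with $\beta>0$ implies the rate $O(t^{-1/\beta})$ \cite[Theorem 2.4]{BT10}. Both assertions follow.
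\end{proof}

We need three lemmas. The first is the only place where $a>1/2$ is used. It says that the metric of $\Gamma_0$, which is merely $C^{0,a}$ in graph coordinates, is $C^1$ in a better chart. The underlying gain from $a$ to $2a$ is familiar from the theory of $C^{1,a}$ isometric embeddings \cite{CDS12}, where the exponent $1/2$ is known to be critical for the Levi-Civita connection \cite{DI20}.

\begin{lemma}\label{lem:chart}
Let $1/2<a\leq1$ and $\delta=\|q\|_{C^{1,a}}\leq1$. There is a $C^1$ diffeomorphism $\Phi_0$ of $B_{4r}$, equal to the identity outside $B_{2r}$, such that the metric $g_0$ induced by $(\Phi_0,(\psi+q)\circ\Phi_0)$ is of class $C^1$ and
\[
\|g_0-(I+\nabla\psi\otimes\nabla\psi)\|_{C^1}\leq K_a\delta .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be an even mollifier supported in $B_{r/2}$. For $0<t\leq1$, put $\rho_t=t^{-n}\rho(\cdot/t)$ and $\psi_t=\psi+(1-t^2)\rho_t*q$. Then $\psi_1=\psi$, and $\psi_t\to\psi+q$ in $C^1$ as $t\to0$. The usual estimates for mollifiers give
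\begin{equation}\label{eq:moll}
|\nabla^j\partial_t\psi_t|\leq K\delta t^{a-j},\qquad|\nabla^{j+2}\psi_t|\leq Kt^{a-1-j},\qquad j=0,1 .
\end{equation}
Let $w_t=\partial_t\psi_t/(1+|\nabla\psi_t|^2)$, and let $\Phi_t$ be the flow of the field $-w_t\nabla\psi_t$ with $\Phi_1=\Id$. This field is supported in $B_{2r}$, and its $C^1$ norm is $O(\delta t^{a-1})$, which is integrable. Hence $\Phi_t$ converges in $C^1$ to a diffeomorphism $\Phi_0$.

The embedding $X_t=(\Phi_t,\psi_t\circ\Phi_t)$ has velocity $[w_t(-\nabla\psi_t,1)]\circ\Phi_t$, which is normal to its image. Its metric $g_t$ therefore satisfies $\partial_t(g_t)_{ij}=-2\partial_tX_t\cdot\partial_{ij}X_t$, that is,
\[
\dot g_t=\Phi_t^*(-2w_t\nabla^2\psi_t).
\]
We estimate this tensor and its covariant derivative in graph coordinates, where the Christoffel symbols are $O(t^{a-1})$. By \eqref{eq:moll},
\[
|\dot g_t|_{g_t}\leq K\delta t^{2a-1},\qquad|\nabla^{g_t}\dot g_t|_{g_t}\leq K\delta t^{2a-2}.
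\]
These bounds do not depend on the coordinates. The first shows that the metrics $g_t$ are uniformly equivalent and converge uniformly to $g_0$, with $g_0-g_1=O(\delta)$. The Christoffel symbols $C^l_{ij}$ of $g_t$ satisfy
\[
\partial_tC_{ij}^l=\tfrac12g^{lm}(\nabla_i\dot g_{jm}+\nabla_j\dot g_{im}-\nabla_m\dot g_{ij})=O(\delta t^{2a-2}).
\]
As $2a-2>-1$, they converge uniformly and change by at most $K_a\delta$. The identity $\partial_mg_{ij}=g_{lj}C^l_{mi}+g_{il}C^l_{mj}$ gives the same conclusion for the derivatives of $g_t$.
\end{proof}

Denote by $\Gamma_0(\rho)$ the cap of $\Gamma_0$ lying over $B_\rho$. The set $\Gamma_*\triangleq\Gamma_0\setminus\Gamma_0(2r)$ is a part of $\Sigma$ that does not depend on $q$. We write $e(u)\triangleq|\nabla_\Gamma u|^2+\omega^2|u|^2$. The next lemma says that a surface wave cannot remain in the perturbed cap.

\begin{lemma}\label{lem:obs}
Suppose that $q$ is small enough in $C^{1,a}$ with $a>1/2$, or that $d=2$. If $\omega\geq1$, $u\in H^1(\Gamma_0)$ and $\zeta=(\Delta_\Gamma+\omega^2)u\in L^2(\Gamma_0)$, then
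\begin{equation}\label{eq:obs}
\int_{\Gamma_0}e(u)\leq K\omega^2\int_{\Gamma_*}|u|^2+K\int_{\Gamma_0}|\zeta|^2,
\end{equation}
with $K$ independent of $q$ and $\omega$.
\end{lemma}

\begin{proof}
Test the equation with $\chi^2\overline u$, where $\chi$ is supported in $\Gamma_*$ and equals $1$ outside $\Gamma_0(3r)$. This bounds the integral of $e(u)$ over $\Gamma_0\setminus\Gamma_0(3r)$ by the right-hand side of \eqref{eq:obs}.

If $d=2$, the equation reads $u''+\omega^2u=\zeta$ in arclength. Then $e(u)^{1/2}$ varies by at most $\|\zeta\|_{L^1}$ along $\Gamma_0$, and \eqref{eq:obs} follows.

Otherwise, use the chart of Lemma \ref{lem:chart}, and put $J=\sqrt{\det g_0}$ and $\mathsf A=Jg_0^{-1}$. These coefficients are $C^1$, so $u\in H^2_{\rm loc}$ in this chart. Let $v=\chi_0u$, where $\chi_0\in C_c^\infty(B_{4r})$ equals $1$ on $B_{3r}$. Integration by parts gives
\begin{multline*}
\int(\mathsf A-x\cdot\nabla\mathsf A)\nabla v\cdot\nabla\overline v+\omega^2(J+x\cdot\nabla J)|v|^2\\
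=-\re\int\big(\dive(\mathsf A\nabla v)+\omega^2Jv\big)\big(2x\cdot\nabla\overline v+(n-1)\overline v\big).
\end{multline*}
The coefficients on the left differ from $I$ and $1$ by $O(r^2)+O(K_a\delta)$. They are therefore at least $1/2$ when $r$, and then $\delta$, are small. Hence $\int e(v)\leq K\|(\Delta_\Gamma+\omega^2)v\|^2_{L^2}$. The commutator $[\Delta_\Gamma,\chi_0]u$ is supported outside $\Gamma_0(3r)$, where $e(u)$ has already been estimated.
\end{proof}

It remains to show that a surface wave on $\Gamma_*$ is seen from $\Gamma_1$. For this we hide the perturbation under a slightly larger convex surface. Fix $\chi_1\in C_c^\infty(B_{2r})$ with $0\leq\chi_1\leq1$ and $\chi_1=1$ on $B_r$. For small $b>0$, replacing $\psi$ by $\psi+b\chi_1$ turns $\Sigma$ into another smooth convex surface with positive curvature. Let $s$ be the signed distance to that surface, positive outside. It is smooth in a fixed neighborhood of the unperturbed domain and depends smoothly on $b$. By convexity, there is $\kappa\in(0,1]$, independent of $b$, such that
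\begin{equation}\label{eq:convex}
\nabla^2s\geq\kappa(I-\nabla s\otimes\nabla s),\qquad\nabla s\cdot\nu\geq\kappa\ \mbox{ on }\Gamma_1 .
\end{equation}
Assume that $\|q\|_{C^1}\leq b/2$, and put $\theta=|\nabla_\Gamma s|$ on $\Gamma_0$. Then $s=0$ on $\Gamma_*$, and
\begin{equation}\label{eq:theta}
s\leq0,\quad\nabla s\cdot\nu=-\sqrt{1-\theta^2},\quad\theta\leq Kb,\quad\theta^2\leq K|s|\qquad\mbox{on }\Gamma_0 .
\end{equation}
The last bound holds on $\Gamma_0(r)$ because $|s|\geq cb$ there. On the rest of $\Gamma_0$, it is the inequality $|\nabla\phi|^2\leq K\phi$ for the nonnegative $C^2$ function $\phi=-s$ on the closed manifold $\Sigma$. Here and in the next lemma, constants do not depend on $b$ or $q$.

Let $u\in V$ solve $P(\omega)u=(f,g)\in H$, that is,
\begin{subequations}\label{eq:helm}
\begin{align}
\label{eq:h1}&-\Delta u-\omega^2u=f&&\mbox{in }\Omega,\\
\label{eq:h2}&-\Delta_\Gamma u-\omega^2u=g-\partial_\nu u&&\mbox{on }\Gamma_0,\\
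\label{eq:h3}&\partial_\nu u=-(1+\ii\alpha\omega)u&&\mbox{on }\Gamma_1 .
\end{align}
\end{subequations}
On a bounded Lipschitz domain, a function $u\in H^1$ with $\Delta u\in L^2$ has trace in $H^1$ if and only if $\partial_\nu u\in L^2$ \cite[Theorem 4.24]{McL00}. Moreover, $C^\infty(\overline\Omega)$ is dense in the space of such functions, with its natural norm \cite{CD98}, \cite[Appendix A]{MS14}. Applying the first fact near each boundary component, we see that $u$ belongs to this space. The second fact justifies the integrations by parts below. Taking the imaginary part of $\langle P(\omega)u,u\rangle$ gives
\begin{equation}\label{eq:R}
\mathcal R\triangleq\|(f,g)\|_H^2+\omega^2\int_{\Gamma_1}|u|^2\leq\|(f,g)\|_H^2+\frac\omega\alpha\|(f,g)\|_H\|u\|_H .
\end{equation}

The following estimate combines a Morawetz-type multiplier with a weight depending only on $s$, in the spirit of the radial weights of \cite{Bur98}.

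\begin{lemma}\label{lem:weight}
Let $\varphi\in C^\infty(\R)$ be real and put $\Psi=\omega^2+\varphi'^2-\varphi''$. Assume that $\varphi(s)=\mu s$ for $s\leq0$, and that
\begin{equation}\label{eq:adm}
1\leq\varphi'\leq\omega,\qquad|\varphi''|\leq\omega^2,\qquad|\Psi'|\leq\kappa\omega^2/2 .
\end{equation}
If $b$ is small and $\omega$ is large, independently of $\varphi$, then with $\varphi=\varphi(s)$,
\begin{multline}\label{eq:weight}
\omega^2\int_\Omega e^{2\varphi}|u|^2+\int_{\Gamma_0}e^{2\varphi}\big(|\partial_\nu u|^2+\mu^2|u|^2\big)\\
\leq K\int_{\Gamma_0}(\theta^2+\omega^{-2})e^{2\varphi}e(u)+Ke^{2\max_{\overline\Omega}\varphi}\,\mathcal R,
\end{multline}
where $K$ does not depend on $\varphi$ or $\omega$.
\end{lemma}

\begin{proof}
Let $v=e^\varphi u$ and $\M v=\nabla s\cdot\nabla v+\frac12(\Delta s)v$.

\medskip
\textbf{Step 1: Identities.} By \eqref{eq:h1}, $\Delta v+\Psi v-2\varphi'\M v=-e^\varphi f$. Multiplying by $2\M\overline v$ and integrating, we obtain
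\begin{multline}\label{eq:mor}
\int_\Omega2\nabla^2s(\nabla v,\nabla\overline v)+4\varphi'|\M v|^2+\Psi'|v|^2+\re(\overline v\,\nabla\Delta s\cdot\nabla v)\\
=\int_\Gamma\mathcal B+2\re\int_\Omega e^\varphi f\,\M\overline v,
\end{multline}
where
\[
\mathcal B=2\re(\partial_\nu v\,\M\overline v)+(\nabla s\cdot\nu)(\Psi|v|^2-|\nabla v|^2).
\]
Testing \eqref{eq:h1} and \eqref{eq:h2} with $e^{2\varphi}\overline u$ gives
\begin{align}
\label{eq:ag1}\int_\Omega|\nabla v|^2-(\omega^2+\varphi'^2)|v|^2&=\re\int_\Omega e^\varphi f\overline v+\re\int_\Gamma e^\varphi\partial_\nu u\,\overline v,\\
\label{eq:ag2}\int_{\Gamma_0}|\nabla_\Gamma v|^2-(\omega^2+\mu^2\theta^2)|v|^2&=\re\int_{\Gamma_0}e^\varphi(g-\partial_\nu u)\overline v .
\end{align}

\medskip
\textbf{Step 2: The interior.} By \eqref{eq:convex} and $\varphi'\geq1$, the first two terms of the integrand in \eqref{eq:mor} add up to at least $2\kappa|\nabla v|^2-K|v|^2$. Young's inequality then gives
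\[
\int_\Omega\kappa|\nabla v|^2+(\Psi'-K)|v|^2\leq\int_\Gamma\mathcal B+K\int_\Omega e^{2\varphi}|f|^2 .
\]
Using \eqref{eq:ag1} and the bound on $\Psi'$, we find for large $\omega$ that
\begin{equation}\label{eq:int}
\frac{\kappa\omega^2}4\int_\Omega|v|^2\leq\int_\Gamma\big(\mathcal B+e^\varphi|\partial_\nu u||v|\big)+K\int_\Omega e^{2\varphi}|f|^2 .
\end{equation}

\medskip
\textbf{Step 3: The outer wall.} On $\Gamma_1$ we have $|\Psi|\leq3\omega^2$ and, by \eqref{eq:h3}, $|\partial_\nu v|\leq K\omega|v|$. The term $-(\nabla s\cdot\nu)|\nabla v|^2\leq-\kappa|\nabla v|^2$ absorbs the gradient in $\M\overline v$. Thus the integrand in \eqref{eq:int} is at most $K\omega^2|v|^2$ there, and its integral is bounded by the last term of \eqref{eq:weight}.

\medskip
\textbf{Step 4: The obstacle.} On $\Gamma_0$ we have $\Psi=\omega^2+\mu^2$, and \eqref{eq:theta} gives
\begin{align*}
\mathcal B&=\sqrt{1-\theta^2}\,\big(|\nabla_\Gamma v|^2-\Psi|v|^2-|\partial_\nu v|^2\big)+\re\big(\partial_\nu v\,(2\nabla_\Gamma s\cdot\nabla_\Gamma\overline v+\Delta s\,\overline v)\big)\\
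&\leq-\tfrac12|\partial_\nu v|^2+|\nabla_\Gamma v|^2-\Psi|v|^2+K(\theta^2+\omega^{-2})e^{2\varphi}e(u).
\end{align*}
Here we used that $\theta$ is small and that $|\nabla_\Gamma v|^2+\Psi|v|^2\leq Ke^{2\varphi}e(u)$. By \eqref{eq:ag2}, the integral over $\Gamma_0$ in \eqref{eq:int} is at most
\[
\int_{\Gamma_0}-\tfrac12|\partial_\nu v|^2-\mu^2|v|^2+2e^\varphi|\partial_\nu u||v|+|g||v|+K(\theta^2+\omega^{-2})e^{2\varphi}e(u).
\]
Since $e^\varphi|\partial_\nu u|\leq|\partial_\nu v|+\mu|v|$, the first two terms add up to at most $-\frac14e^{2\varphi}|\partial_\nu u|^2-\frac12\mu^2|v|^2$. Young's inequality and $|v|^2\leq\omega^{-2}e^{2\varphi}e(u)$ handle the next two. This proves \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
We apply Lemma \ref{lem:weight} with three different weights.

\medskip
\textbf{Step 1: The exponential bound.} Take $\varphi(s)=\omega s$. By \eqref{eq:ag2},
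\[
\int_{\Gamma_0}e^{2\varphi}e(u)\leq K\int_{\Gamma_0}e^{2\varphi}\big(\omega^2|u|^2+|\partial_\nu u|^2+|g|^2\big).
\]
As $\theta\leq Kb$, the first term on the right of \eqref{eq:weight} can be absorbed, up to a multiple of $\mathcal R$, when $b$ is small and $\omega$ is large. Hence $\omega^2\|u\|_H^2\leq e^{K\omega}\mathcal R$. In view of \eqref{eq:R}, this settles case \ref{it:log}.

\medskip
\textbf{Step 2: Reduction to $\Gamma_*$.} We now assume that Lemma \ref{lem:obs} applies, and set $\mathcal E=\int_{\Gamma_0}e(u)$. The weight $\varphi(s)=s$ gives
\[
\omega^2\int_\Omega|u|^2+\int_{\Gamma_0}|\partial_\nu u|^2\leq K(b^2+\omega^{-2})\mathcal E+K\mathcal R .
\]
Insert this into \eqref{eq:obs}, where $\zeta=\partial_\nu u-g$. For $b$ small and $\omega$ large, we get
\begin{equation}\label{eq:red}
\omega^2\|u\|_H^2+\mathcal E\leq K\omega^2\int_{\Gamma_*}|u|^2+K\mathcal R .
\end{equation}
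We fix $b$ at this point and put $\delta_0=b/2$. We choose $\delta_a\leq\delta_0$ small enough for Lemma \ref{lem:obs}.

\medskip
\textbf{Step 3: A boundary layer weight.} Let $M\geq1$, $\mu=M\omega^{2/3}$ and $\ell=M^3\omega^{-2/3}$. Take a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,+\infty)$. Define $\varphi$ by
\[
\varphi(0)=0,\qquad\varphi'(s)=1+(\mu-1)\chi(s/\ell).
\]
Then $|\varphi''|\leq K\omega^{4/3}$ and $|\Psi'|\leq K(\mu^2/\ell+\mu/\ell^2)\leq K\omega^2/M$. So \eqref{eq:adm} holds for large $M$ and $\omega\geq M^3$. Moreover, $\varphi\leq K+M^4$ on $\overline\Omega$, uniformly in $\omega$. By \eqref{eq:theta},
\[
\theta^2e^{2\varphi}\leq K|s|e^{-2\mu|s|}\leq K/\mu\quad\mbox{on }\Gamma_0 .
\]
Since $\varphi=0$ on $\Gamma_*$, \eqref{eq:weight} yields
\[
\omega^2\int_{\Gamma_*}|u|^2\leq\frac{\omega^2}{\mu^2}\Big(\frac K\mu\mathcal E+K_M\mathcal R\Big)\leq\frac K{M^3}\mathcal E+K_M\omega^{2/3}\mathcal R ,
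\]
where $K$ does not depend on $M$. Fixing $M$ large, we absorb $\mathcal E$ in \eqref{eq:red} and obtain $\omega^2\|u\|_H^2\leq K\omega^{2/3}\mathcal R$. By \eqref{eq:R} and Young's inequality, $\omega\|u\|_H\leq K\omega^{2/3}\|(f,g)\|_H$. This settles case \ref{it:pol}.
\end{proof}

\begin{thebibliography}{BDEM22}

\bibitem[AASN03]{AASN03}
Y.~Akahane, T.~Asano, B.-S. Song, and S.~Noda.
High-$Q$ photonic nanocavity in a two-dimensional photonic crystal.
{\em Nature}, 425:944--947, 2003.

\bibitem[BD08]{BD08}
C.~Batty and T.~Duyckaerts.
Non-uniform stability for bounded semi-groups on Banach spaces.
{\em J. Evol. Equ.}, 8(4):765--780, 2008.

\bibitem[BDEM22]{BDEM22}
L.~Baudouin, J.~Dard\'e, S.~Ervedoza, and A.~Mercado.
A unified strategy for observability of waves in an annulus with various boundary conditions.
{\em Math. Rep. (Bucur.)}, 24(74), 2022.

\bibitem[BT10]{BT10}
A.~Borichev and Y.~Tomilov.
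Optimal polynomial decay of functions and operator semigroups.
{\em Math. Ann.}, 347(2):455--478, 2010.

\bibitem[Bur98]{Bur98}
N.~Burq.
D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel.
{\em Acta Math.}, 180:1--29, 1998.

\bibitem[Buf17]{Buf17}
R.~Buffe.
Stabilization of the wave equation with Ventcel boundary condition.
{\em J. Math. Pures Appl.}, 108(2):207--259, 2017.

\bibitem[CD98]{CD98}
M.~Costabel and M.~Dauge.
Un r\'esultat de densit\'e pour les \'equations de Maxwell r\'egularis\'ees dans un domaine lipschitzien.
{\em C. R. Acad. Sci. Paris S\'er. I}, 327(9):849--854, 1998.

\bibitem[CDS12]{CDS12}
S.~Conti, C.~De~Lellis, and L.~Sz\'ekelyhidi, Jr.
$h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings.
In {\em Nonlinear Partial Differential Equations}, Abel Symposia 7, pages 83--116. Springer, 2012.

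\bibitem[CEMZ24]{CEMZ24}
S.~E. Chorfi, G.~El~Guermai, L.~Maniar, and W.~Zouhair.
Lipschitz stability for an inverse source problem of the wave equation with kinetic boundary conditions.
arXiv:2402.12902, 2024.

\bibitem[CMM25]{CMM25}
S.~E. Chorfi, L.~Maniar, and R.~Morales.
Controllability and inverse problems for hyperbolic and dispersive equations with dynamic boundary conditions.
arXiv:2505.14795, 2025.

\bibitem[CT73]{CT73}
J.-M. Combes and L.~Thomas.
Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.
{\em Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem[CZ02]{CZ02}
C.~Castro and E.~Zuazua.
Concentration and lack of observability of waves in highly heterogeneous media.
{\em Arch. Ration. Mech. Anal.}, 164(1):39--72, 2002.

\bibitem[DI20]{DI20}
C.~De~Lellis and D.~Inauen.
$C^{1,\alpha}$ isometric embeddings of polar caps.
{\em Adv. Math.}, 363:106996, 2020.

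\bibitem[McL00]{McL00}
W.~McLean.
{\em Strongly Elliptic Systems and Boundary Integral Equations}.
Cambridge University Press, 2000.

\bibitem[MS14]{MS14}
A.~Moiola and E.~A. Spence.
Is the Helmholtz equation really sign-indefinite?
{\em SIAM Rev.}, 56(2):274--312, 2014.

\bibitem[PV25]{PV25}
H.~Parada and N.~Vanspranghe.
Optimal stabilization rate for the wave equation with hyperbolic boundary condition.
arXiv:2512.19167, 2025.

\bibitem[Van22]{Van22}
N.~Vanspranghe.
Wave equation with hyperbolic boundary condition: a frequency domain approach.
arXiv:2209.10872, 2022.

\end{thebibliography}

\end{document}
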